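# Asymptotically Efficient Blind Estimation for Decision Fusion Without a Model for the Hypothesis Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fusion center that must learn the error probabilities of its binary detectors from $k$ rounds of unlabeled decisions. The number of detectors is fixed, none is worse than chance, and their decisions are independent across detectors and over time given the hypotheses. The hypothesis sequence follows no known model. Mirjalily, Luo, Davidson and Bossé gave a mean square error bound $O(1/k)$ with an unspecified constant. We determine the best possible constant, in the local asymptotic minimax sense, whenever all error probabilities are positive. It is finite for all parameters exactly when three detectors are informative and both hypotheses have positive frequency, or when two are informative and the limiting statistics of the hypotheses are not i.i.d. One recursive algorithm attains it in all these cases. When the limiting statistics are not i.i.d., its constant for each error probability is strictly smaller than that of every estimator that ignores time order, including i.i.d. maximum likelihood. The ratio between the two constants can be arbitrarily large.

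## I. INTRODUCTION

In a parallel detection network, $N$ detectors send binary decisions $u_1,\dots,u_N$ to a fusion center, which chooses between hypotheses $H_0$ and $H_1$. Let $P_0,P_1$ be the prior probabilities, and let $f_i,m_i$ be the false alarm and miss probabilities of detector $i$. For conditionally independent detectors, the minimum error rule of Chair and Varshney [5] chooses $H_1$ when

$$\log\frac{P_1}{P_0}+\sum_{i=1}^N\left[u_i\log\frac{1-m_i}{f_i}+(1-u_i)\log\frac{m_i}{1-f_i}\right]>0. \tag{1}$$

A blind fusion center has to estimate these parameters from the decisions alone.

Mirjalily, Luo, Davidson and Bossé [12] solved the moment equations of three detectors in closed form and substituted time averages. Their main convergence theorem [12, Theorem 2] assumes ergodic decisions and

$$\epsilon\le P_1\le 1-\epsilon,\qquad 1-f_i-m_i\ge\epsilon,\quad i=1,2,3. \tag{2}$$

It asserts almost sure convergence, asymptotic unbiasedness and mean square error $O(1/k)$. It gives no constant and no lower bound, and the authors ask what holds without (2).

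Most related work adopts a model for the hypotheses. When they are independent and identically distributed (i.i.d.), the model is that of Dawid and Skene [6]. Jaffe, Nadler and Kluger [11] and Zhang et al. [20] analyze spectral estimators for it, and Bonald and Combes [4] obtain minimax bounds, up to constant and logarithmic factors, for symmetric errors and equal priors. The asymptotic benchmark for such methods is the i.i.d. Cramér–Rao bound, which maximum likelihood attains.

When the hypotheses form a Markov chain of known order, efficient estimation is available [3, 9, 13], and Traganitis and Giannakis [17] show experimentally that exploiting the dependence helps fusion. Without a model, the hypotheses are incidental parameters. Pfanzagl [15] showed that the i.i.d. information bound can fail for such parameters, and Strasser [16] gave conditions under which it holds for permutation invariant estimators. These results do not say how well a fusion center can do when it may use time order but has no model for it.

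We answer this question for fixed $N$, assuming that the decisions are conditionally independent over time as well as across detectors. For positive error probabilities we obtain the following.

1. The $O(1/k)$ of [12] is replaced by $(V+o(1))/k$. The constant $V$ is attained by one algorithm and is optimal in the local minimax sense. Ergodicity is not required (Theorem 2).
2. Condition (2) is replaced by a necessary and sufficient condition for $V$ to be finite for all parameters. It includes systems with two detectors (Theorem 1).
3. Under that condition, $V$ for each error probability is strictly below the i.i.d. Cramér–Rao constant unless the hypothesis statistics are i.i.d. For hypotheses of zero entropy rate we give $V$ in closed form (Theorem 3).

Several tools are borrowed. The inversion formulas are those of [12]. Hui and Walter [10] showed that two tests suffice if the prevalence differs between observed populations, and treating the past as an extra view is standard for hidden Markov models [1]. The individual sequence setting and the inversion of block histograms come from universal denoising [19], which is treated for several unknown channels in [14]. We also use estimating functions that are unbiased for all nuisance values [2], one-step estimation [18, Sect. 5.7], slowly refined finite models [7], and the van Trees method [8].

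Section II defines $V$, presents the algorithm and states the main theorem. Section III compares it with existing methods, and Section IV concludes. The proofs are in the appendices.

## II. ADAPTIVE FUSION FROM BLOCKS OF DECISIONS

### A. The Model and the Variance Constant

Let $h=(h_1,\dots,h_k)\in\{0,1\}^k$ list the true hypotheses, and let $u^t\in\mathcal U=\{0,1\}^N$ be the decision vector at time $t$. Given $h$, all the $u_i^t$ are independent, with

$$\Pr(u_i^t=1)=f_i+d_ih_t,\qquad d_i=1-f_i-m_i .$$

The vector $\theta=(f_1,\dots,f_N,m_1,\dots,m_N)$ lies in $\Theta=\{\theta\in[0,1]^{2N}:d_i\ge0\text{ for all }i\}$. Detector $i$ is *informative* if $d_i>0$. We estimate a target

$$\tau=c_0\,p(h)+c^T\theta,\qquad p(h)=\frac1k\sum_{t=1}^k h_t,$$

where $c_0$ and $c$ are given. This covers each error probability and the realized frequency of $H_1$.

The *frequency* in $h$ of a binary word of length $r$ is the fraction of the $k-r+1$ windows of $h$ that equal the word. If all frequencies converge as $k\to\infty$, their limits define a stationary law $\mu$, which need not be ergodic. They always converge along a subsequence. We write $\mu_n$ for the law of $n$ consecutive symbols and $P_1=1-P_0=\mu_1(1)$.

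Let $Q_\theta$ be the $2^N\times2$ matrix whose columns $Q_0,Q_1$ are the laws of $u^t$ under $H_0,H_1$. If a block $x\in\{0,1\}^n$ of hypotheses has law $\nu$, then the block $y\in\mathcal U^n$ of decisions has law

$$F(\xi)=Q_\theta^{\otimes n}\nu,\qquad \xi=(\theta,\nu).$$

We regard $F$ as a polynomial map on $\mathbb R^{2N+2^n}$. Its Jacobian is $G=[\,D\;\;Q_\theta^{\otimes n}\,]$, where $D=\partial F/\partial\theta$. We write $F_n,G_n$ when the block length matters.

Put $\ell(x)=c_0\sum_tx_t$. Call $\psi:\mathcal U^n\to\mathbb R$ *admissible* for $\tau$ at $(\theta,\nu)$ if

$$E_\theta[\psi\mid x]=\ell(x)\ \text{ for every }x\in\{0,1\}^n,\qquad D^T\psi=nc. \tag{3}$$

Equivalently, $G^T\psi=g$, where $g=(nc,\ell)$. Define

$$V_n=\frac1n\min_{\psi}\sum_x\mu_n(x)\operatorname{Var}_\theta(\psi\mid x),\qquad V=\inf_{n\ge1}V_n . \tag{4}$$

The minimum is over functions admissible at $(\theta,\mu_n)$, and it is $+\infty$ if there are none. Under (3), the sum in (4) equals $\langle\psi^2,F\rangle-\langle\ell^2,\mu_n\rangle$. Thus (4) is a convex quadratic program, and an admissible $\psi$ is optimal if and only if

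$$\psi F=Gv\quad\text{for some }v, \tag{5}$$

with the product on the left taken entrywise. When $c_0=0$, all $f_i,m_i>0$ and $0<P_1<1$, the number $V_1$ is the Cramér–Rao constant of the i.i.d. model with unknown $P_1$.

### B. An Invertibility Result for Blocks

Call $(\theta,\mu)$ *regular* if at least one of the following holds:

- **(R1)** At least three detectors are informative and $0<P_1<1$.
- **(R2)** At least two detectors are informative and $\mu$ is not i.i.d.

The laws with $P_1\in\{0,1\}$ count as i.i.d.

**THEOREM 1.** *Let $\theta\in\Theta$ and let $\mu$ be stationary. If $(\theta,\mu)$ is regular, then $G_n(\theta,\mu_n)$ has full column rank for all large $n$, and $V_n\to V<\infty$ for every target. Otherwise $V=\infty$ for at least one of the targets $f_i,m_i$.*

The proof, in Appendix A, uses an explicit inverse that also initializes our algorithm. A *triple* $T=(i,j,z)$ consists of two distinct detectors and a binary statistic $z^t$ of one of two kinds:

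- the decision $u_l^t$ of a third detector (order $s=0$);
- the indicator that $(u^{t-s},\dots,u^{t-1})$ equals a given word (order $s$, with $1\le s<n$).

Given a law $F$ on $\mathcal U^n$, draw a block from $F$ and a position $t$ uniformly from $\{s+1,\dots,n\}$. Let $\gamma_l$ be the mean of $u_l^t$. Let $C_{il},C_{iz},C_{jz}$ be the covariances of the indicated variables at position $t$, and let $C_{ijz}$ be the third central cross moment. If $\Delta_T(F)=C_{ij}C_{iz}C_{jz}$ is positive, put

$$a_i=\sqrt{\frac{C_{ij}C_{iz}}{C_{jz}}},\quad a_l=\frac{C_{il}}{a_i}\ \ (l\ne i),\quad X=\frac{C_{ijz}}{a_iC_{jz}},\quad \rho=\frac{\sqrt{X^2+4}-X}{2}, \tag{6}$$

and let $\Phi_T(F)$ be the parameter vector with entries

$$f_l=\gamma_l-a_l\rho,\qquad m_l=1-\gamma_l-a_l/\rho,\qquad l=1,\dots,N. \tag{7}$$

### C. A Block Adaptive Fusion Algorithm

At time $k$ we use $B$ disjoint blocks, each of $n$ consecutive instants. The blocks are fixed in advance and satisfy

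$$n\to\infty,\qquad n=o(\log k),\qquad k-nB=o(\sqrt k). \tag{8}$$

**Block Adaptive Fusion Algorithm**

a) Update the normalized histogram $\hat F$ of the $B$ decision blocks.

b) Choose a triple $\hat T$ that maximizes $\Delta_T(\hat F)$. Let $\tilde\theta$ be the Euclidean projection of $\Phi_{\hat T}(\hat F)$ onto $\Theta$. With $Q^+=(Q^TQ)^{-1}Q^T$, set $\tilde\nu=(Q_{\tilde\theta}^+)^{\otimes n}\hat F$ and $\tilde\xi=(\tilde\theta,\tilde\nu)$.

c) With $\tilde G=G(\tilde\xi)$, $\lambda=4^{-Nn}$ and $\hat W=\operatorname{diag}(\hat F+\lambda)^{-1}$, compute

$$\hat\xi=(\hat\theta,\hat\nu)=\tilde\xi+(\tilde G^T\hat W\tilde G)^{-1}\tilde G^T\hat W\big(\hat F-F(\tilde\xi)\big). \tag{9}$$

d) Set $\hat p=n^{-1}\sum_x\hat\nu(x)\sum_tx_t$. Clip $\hat p$ and the entries of $\hat\theta$ to $[-1,2]$, and report $\hat\tau=c_0\hat p+c^T\hat\theta$. If any step is undefined, set $\hat p$ and all entries of $\hat\theta$ to $1/2$.

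For use in (1), the estimates may be clipped further to $[0,1]$. This cannot increase the error of any coordinate.

One recursive schedule satisfying (8) is the following. Put $t_n=2^{3^n}$, start the histogram of length $n$ at time $t_n$, and use it while $t_{n+1}\le k<t_{n+2}$. At most $k^{1/3}+n$ instants are unused. Only two histograms, with $O((\log k)^N)$ counters, are stored.

To measure performance, let $\mathcal N_k(\delta)$ be the set of pairs $(\theta',h)\in\Theta\times\{0,1\}^k$ such that $\|\theta'-\theta\|\le\delta$ and every word of length at most $1/\delta$ has frequency in $h$ within $\delta$ of its $\mu$-probability. Define

$$R_k(\delta)=\sup_{(\theta',h)\in\mathcal N_k(\delta)}k\,E_{\theta',h}\big(\hat\tau-\tau(\theta',h)\big)^2,\qquad R=\lim_{\delta\downarrow0}\limsup_{k\to\infty}R_k(\delta).$$

**THEOREM 2.** *Fix $N$, a vector $\theta\in\Theta$, a stationary law $\mu$ and a target $\tau$.*

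*a) If $(\theta,\mu)$ is regular, the algorithm satisfies $R\le V<\infty$.*

*b) If all $f_i,m_i>0$, every estimator satisfies $\liminf_kR_k(\delta)\ge V$ for every $\delta>0$, whether or not $(\theta,\mu)$ is regular.*

*In particular, at every regular pair with positive error probabilities, the smallest achievable value of $R$ is $V$. The algorithm attains it for all targets simultaneously, without knowing $\theta$ or $\mu$.*

**COROLLARY 1.** *For fixed $N$, the algorithm has the following properties.*

*a) For each $\epsilon>0$, the mean square error of $(\hat p,\hat\theta)$ as an estimate of $(p(h),\theta)$ is $O(1/k)$, uniformly over all $h$ with $\epsilon\le p(h)\le1-\epsilon$ and all $\theta\in\Theta$ having three detectors with $d_i\ge\epsilon$.*

*b) Suppose the hypotheses are stationary and ergodic with law $\mu$, and $(\theta,\mu)$ is regular. Then $(\hat p,\hat\theta)\to(P_1,\theta)$ almost surely and in mean, and*

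$$\limsup_k\,k\,E[(\hat\tau-\tau)^2\mid h]\le V\quad\text{almost surely}.$$

*The bound also holds without conditioning if, for each word and each $\delta>0$, the frequency of the word differs from its limit by more than $\delta$ with probability $o(1/k)$.*

The last condition holds for i.i.d. hypotheses and for irreducible finite Markov chains. Both results are proved in Appendix B.

Ergodicity alone is not enough for an unconditional rate, so the rate statement in [12, Theorem 2] needs an additional hypothesis. To see this, let $h$ be a stationary sequence of alternating runs whose lengths are i.i.d. with tail of order $t^{-3/2}$. The decisions are ergodic, but $h_1=\dots=h_k=0$ with probability of order $k^{-1/2}$. On that event the law of the data does not depend on $m_1$. Hence no estimator has mean square error $O(1/k)$ at two different values of $m_1$.

## III. COMPARISON WITH EXISTING METHODS

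Call an estimator *order invariant* if it is unchanged by permuting $u^1,\dots,u^k$. Examples are the estimator of [12], maximum likelihood in the Dawid–Skene model, and any spectral or EM method based only on the histogram of the vectors $u^t$.

**THEOREM 3.** *Let $(\theta,\mu)$ be regular with all $f_j,m_j>0$, and let the target be $f_i$.*

*a) Every order invariant estimator has $R\ge V_1$.*

*b) If $\mu$ is i.i.d., then $V=V_1$. Otherwise $V<V_1$.*

*c) Put $\sigma_j^2=f_j(1-f_j)$. Then*

$$V\ge\frac1{P_0}\left(\sigma_i^2+\frac{d_i^2}{K}\right),\qquad K=\prod_{j=1}^N\Big(1+\frac{d_j^2}{\sigma_j^2}\Big)-1-\sum_{j=1}^N\frac{d_j^2}{\sigma_j^2}, \tag{10}$$

*with equality if $\mu$ has zero entropy rate.*

*The same statements hold for the target $m_i$, with $m_j$ and $P_1$ in place of $f_j$ and $P_0$.*

The proof is in Appendix C. Zero entropy laws arise from periodic sequences and from sequences with $o(k)$ changes of hypothesis, such as a target that stays present or absent for increasingly long periods. In (10), $\sigma_i^2/P_0$ is the constant available when the true hypotheses are revealed. The second term is the cost of blindness in the most favorable case.

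*Example.* Take $N=3$, $P_1=1/2$ and $f_j=m_j=(1-d)/2$ with $0<d<1$. Then $G_1$ is square and invertible. With $b_j=2u_j-1$, substitution in (3) shows that the unique admissible function for $f_1$ at $n=1$ is

$$\psi=\frac{b_1}{2}-\frac{b_1b_2+b_1b_3-b_2b_3-d^2}{4d}+\frac{b_1b_2b_3-d^2(b_1+b_2+b_3)}{4d^2}.$$

Each unanimous outcome has probability $(1+3d^2)/8$, and each other outcome has probability $(1-d^2)/8$. For zero entropy $\mu$, this and (10) give

$$V_1=\frac{(1+3d^2)(1-d^4)}{16d^4},\qquad V=\frac{1-d^2}{2}+\frac{(1-d^2)^3}{8d^2(3+d^2)}.$$

For error probabilities $0.4$, we get $V_1=43.68$ and $V\approx1.39$. As $d\to0$, $V_1/V\sim3/(2d^2)$, so the gain over all order invariant estimators is unbounded.

If the hypotheses are known to follow a particular parametric Markov model, a likelihood method for that model may have a constant below $V$ within the model. By Theorem 2b, no such improvement holds uniformly over sequences with nearby word frequencies.

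## IV. CONCLUDING REMARKS

For conditionally independent, memoryless detectors with positive error probabilities, we have found the exact local minimax constant for blind estimation and the exact condition for it to be finite. We have also given a recursive algorithm that attains it under that condition. Three questions remain.

1) *Finite samples.* The constant is asymptotic with $N$ fixed, and the histogram has $2^{Nn}$ cells. Practical use calls for a data-driven block length and, for large $N$, a cheaper representation.

2) *Evaluation of $V$.* We have no general rate for the convergence $V_n\to V$.

3) *Reactive targets.* Our model excludes hypotheses that respond to earlier decisions, and the optimal constant may differ in that setting.

## APPENDIX A: PROOF OF THEOREM 1

**LEMMA 1.** *a) If $F=F(\theta,\nu)$ with $\theta\in\Theta$ and $\nu$ a probability vector, and $\Delta_T(F)>0$, then $\Phi_T(F)=\theta$.*

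*b) If $(\theta,\mu)$ is regular, there is a triple $T^*$, of some order $s$, for which $\Delta_{T^*}(F(\theta,\mu_n))$ is positive and independent of $n>s$.*

*Proof.* At the random position $t$, put $p=1-q=\Pr(x_t=1)$ and $\kappa=\operatorname{Cov}(z^t,x_t)$. Given $x_t$, the variables $u_i^t,u_j^t,z^t$ are independent. Since $(x_t-p)^2=(q-p)x_t+p^2$, we obtain

$$\begin{gathered}\gamma_l=f_l+pd_l,\qquad C_{il}=pq\,d_id_l\quad(l\ne i),\\ C_{iz}=d_i\kappa,\qquad C_{jz}=d_j\kappa,\qquad C_{ijz}=(q-p)d_id_j\kappa .\end{gathered} \tag{11}$$

Hence $\Delta_T=pq(d_id_j\kappa)^2$. If this is positive, (6) gives $a_l=\sqrt{pq}\,d_l$, $X=(q-p)/\sqrt{pq}$ and $\rho=\sqrt{p/q}$. Then (7) returns $\theta$.

Under (R1), take three informative detectors $i,j,l$, so that $\kappa=P_0P_1d_l\neq0$. Under (R2), take two informative detectors $i,j$. There is an $s$ such that $h_{s+1}$ is not independent of $(h_1,\dots,h_s)$, since otherwise $\mu$ would be i.i.d. The vector $\mu_{s+1}(\cdot,1)-P_1\mu_s(\cdot)$ is therefore nonzero. Because $Q_\theta$ has rank two, its image under $Q_\theta^{\otimes s}$ is nonzero. The entries of that image are the values of $\kappa$ for the words of length $s$, so some word has $\kappa\ne0$. In both cases, stationarity makes $\Delta_{T^*}$ independent of $n$. ∎

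*Full rank.* Suppose $(\theta,\mu)$ is regular, $n>s$, and $Gv=0$ at $\xi=(\theta,\mu_n)$, where $v=(\alpha,\beta)$. Summing the entries of $Gv$ gives $\sum_x\beta(x)=0$. The identities (11) are polynomial, so they hold for all real $\theta$ and all real $\nu$ of total mass one. Consequently

$$\Phi_{T^*}(F(\xi+\varepsilon v))=\theta+\varepsilon\alpha$$

for small $\varepsilon$. Differentiating at zero gives $\alpha=0$. Then $Q_\theta^{\otimes n}\beta=0$, so $\beta=0$. Thus $G^T\psi=g$ is always solvable and $V<\infty$.

The next lemma, applied with $\nu^{(n)}=\mu_n$ and $\theta^{(n)}=\theta$, shows that $V_n\to V$. For a law $\nu$ on $\{0,1\}^n$, let $\bar\nu_r$ be the average of its $n-r+1$ marginals on windows of length $r$.

**LEMMA 2.** *Let $(\theta,\mu)$ be regular. Consider a sequence of block lengths $n\to\infty$, parameters $\theta^{(n)}\to\theta$ in $\Theta$, and laws $\nu^{(n)}$ on $\{0,1\}^n$ with $\bar\nu^{(n)}_r\to\mu_r$ for each $r$. Block lengths may repeat. For each target and each $\eta>0$, there are eventually functions $\psi_n$, admissible at $(\theta^{(n)},\nu^{(n)})$, such that*

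$$\|\psi_n\|_\infty=O(n),\qquad \frac1n\sum_x\nu^{(n)}(x)\operatorname{Var}_{\theta^{(n)}}(\psi_n\mid x)\le V+\eta .$$

*Proof.* Adding copies of an admissible function over consecutive blocks shows that $V_{jr}\le V_r$. We can therefore fix $r$ such that $V_r<V+\eta$ and $G_r(\theta,\mu_r)$ has full column rank. Let $\phi$ attain $V_r$. By full rank and continuity, there are functions $\phi_n\to\phi$ admissible at $(\theta^{(n)},\bar\nu_r^{(n)})$. Put

$$\psi_n^\circ(y)=\frac{n}{r(n-r+1)}\sum_{t=0}^{n-r}\phi_n(y^{t+1},\dots,y^{t+r}).$$

Then $\|\psi_n^\circ\|_\infty=O(n)$. For any $\theta'$, the mean of $\psi_n^\circ$ under $F(\theta',\nu^{(n)})$ is $(n/r)\langle\phi_n,F_r(\theta',\bar\nu_r^{(n)})\rangle$. Differentiating gives $D^T\psi_n^\circ=nc$.

Group the summands by $t$ modulo $r$. Within a group the windows are disjoint, so the summands are independent given $x$. By Cauchy–Schwarz, the conditional variance of the whole sum is at most $r$ times the sum of the conditional variances. Therefore

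$$\frac1n\sum_x\nu^{(n)}(x)\operatorname{Var}(\psi_n^\circ\mid x)\le\frac{n}{n-r+1}\,(V_r+o(1)). \tag{12}$$

If $c_0=0$, all conditional means vanish and $\psi_n^\circ$ is the required function.

In general $E[\psi_n^\circ\mid x]=c_0\sum_tw_tx_t$, where $w_t=n/(n-r+1)$ except at $O(1)$ boundary positions, at which $w_t$ is bounded. Thus $\sum_t|1-w_t|=O(1)$. Choose a detector $i$ that is informative at $\theta$, and add

$$c_0\sum_t(1-w_t)\,\frac{y_i^t-f_i^{(n)}}{d_i^{(n)}}.$$

This makes the conditional mean equal to $\ell(x)$ and changes $D^T\psi$ by $O(1)$. Cancel that change by adding $O(1/n)$ multiples of the functions already constructed for the $2N$ coordinate targets with $c_0=0$. The total correction is $O(1)$ in supremum norm, so it changes the left side of (12) by $o(1)$. ∎

*The nonregular case.* It suffices to find $\alpha\ne0$, independent of $n$, such that $D\alpha$ lies in the range of $Q_\theta^{\otimes n}$. Indeed, if $\alpha_j\ne0$, an admissible $\psi$ for the target $\theta_j$ would give $n\alpha_j=\psi^TD\alpha=0$. There are four cases.

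1. If $P_1=0$, then $\partial F/\partial m_1=0$. If $P_1=1$, then $\partial F/\partial f_1=0$.
2. If no detector is informative, then $Q_0=Q_1$ and $\partial Q_0/\partial f_1=-\partial Q_1/\partial m_1$. Hence $P_1\,\partial F/\partial f_1+P_0\,\partial F/\partial m_1=0$.
3. If only detector $i$ is informative, then $\partial Q_0/\partial f_i=(Q_1-Q_0)/d_i$. Hence $\partial F/\partial f_i$ lies in the required range.
4. Suppose only $i$ and $j$ are informative and $\mu$ is i.i.d. As a function of the five variables $P_1,f_i,m_i,f_j,m_j$, the law $F_1$ is a linear function of the law of $(u_i,u_j)$, which has three free entries. Its derivative therefore vanishes in some nonzero direction. That direction has $\alpha\ne0$ because $Q_0\ne Q_1$. The derivative of $F_n=F_1^{\otimes n}$ vanishes in the same direction.

This completes the proof of Theorem 1. ∎

## APPENDIX B: PROOF OF THEOREM 2

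### Part a

Consider any subsequence of values of $k$, with parameters $\theta_k\to\theta$ in $\Theta$ and sequences $h^{(k)}$ whose word frequencies converge to $\mu$. We prove that

$$\limsup\,k\,E_{\theta_k,h^{(k)}}(\hat\tau-\tau)^2\le V. \tag{13}$$

This implies $R\le V$, since otherwise points chosen from $\mathcal N_{k_j}(1/j)$ for suitable $k_j\uparrow\infty$ would violate (13).

Let $\nu$ be the empirical law of the $B$ hypothesis blocks, and write $\xi=(\theta_k,\nu)$, $F=F(\xi)$ and $G=G(\xi)$. Then $E\hat F=F$. For fixed $r$, all but a fraction $o(1)$ of the windows of length $r$ lie inside blocks. Hence $\bar\nu_r\to\mu_r$, and Lemma 2 applies.

Below, $\Lambda$ denotes a deterministic bound of the form $C^n$, where $C$ does not depend on $k$ but may change between occurrences. By (8), $\Lambda=k^{o(1)}$. All claims are for large $k$.

*Step 1: the initial estimate.* Let $\mathcal E$ be the event $\|\hat F-F\|_\infty\le k^{-2/5}$. The decision blocks are independent, so Hoeffding's inequality gives

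$$\Pr(\mathcal E^c)\le2^{Nn+1}e^{-2Bk^{-4/5}}\le e^{-k^{1/6}}. \tag{14}$$

The moments defining any triple are bounded by one and are Lipschitz in $F$ for the $\ell_1$ norm, with an absolute constant. The same is true of $\Delta_T$. Moreover, $\Delta_{T^*}(F)$ is a fixed polynomial in $(\theta_k,\bar\nu_{s+1})$, so it has a positive limit by Lemma 1b. It follows that on $\mathcal E$, $\Delta_{\hat T}\ge\Delta_0$ along the whole segment from $F$ to $\hat F$, for a constant $\Delta_0>0$.

On that segment, $|C_{ij}|,|C_{iz}|,|C_{jz}|$ and $a_i^2=\Delta_{\hat T}/C_{jz}^2$ are all at least $\Delta_0$. So $\Phi_{\hat T}$ is Lipschitz there, with a constant independent of $n$ and $\hat T$. Lemma 1a gives $\|\tilde\theta-\theta_k\|\le\Lambda k^{-2/5}$. Since $Q^+$ is bounded and Lipschitz near $\theta$, and $\nu=(Q_{\theta_k}^+)^{\otimes n}F$, we conclude that

$$\|\tilde\xi-\xi\|\le\Lambda k^{-2/5}\quad\text{on }\mathcal E. \tag{15}$$

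*Step 2: the smallest singular value of $G$.* For each coordinate $\theta_j$, Lemma 2 supplies $\psi$ with $\|\psi\|\le\Lambda$ and $\psi^TGv=n\alpha_j$ for all $v=(\alpha,\beta)$. Thus $\|\alpha\|\le\Lambda\|Gv\|$.

Each entry of $Q_\theta^{\otimes n}$ is a product of $Nn$ affine factors with values in $[0,1]$. Hence the first and second derivatives of $F$ are bounded by $\Lambda$ on $\Theta\times\{\|\nu\|\le2\}$. From $\beta=(Q_{\theta_k}^+)^{\otimes n}(Gv-D\alpha)$ we now get

$$\|v\|\le\Lambda\|Gv\|. \tag{16}$$

*Step 3: linearization.* Put $W=\operatorname{diag}(F+\lambda)^{-1}$ and $M=(G^TWG)^{-1}G^TW$. Let $\hat M$ be the corresponding matrix in (9). The diagonal entries of $W$ and $\hat W$ lie in $[1/2,\Lambda]$, so (16) bounds $\|(G^TWG)^{-1}\|$ and $\|M\|$ by $\Lambda$.

On $\mathcal E$, both $\|\tilde G-G\|$ and $\|\hat W-W\|$ are at most $\Lambda k^{-2/5}$. Therefore $\hat M$ exists and $\|\hat M-M\|\le\Lambda k^{-2/5}$. Taylor's formula and (15) give

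$$F-F(\tilde\xi)=\tilde G(\xi-\tilde\xi)+O(\Lambda k^{-4/5}).$$

Since $\hat M\tilde G=I$, substitution in (9) yields

$$\hat\xi-\xi=M(\hat F-F)+O(\Lambda k^{-4/5}).$$

The fraction of ones within the blocks differs from $p(h^{(k)})$ by $o(k^{-1/2})$, by (8). All estimation errors therefore tend to zero uniformly on $\mathcal E$, and the clipping is inactive there. Put $\psi^*=M^Tg$, and let $y^{(b)}$ be the $b$th decision block. Uniformly on $\mathcal E$,

$$\hat\tau-\tau=L+o(k^{-1/2}),\qquad L=\frac1{nB}\sum_{b=1}^B\big[\psi^*(y^{(b)})-E\psi^*(y^{(b)})\big]. \tag{17}$$

*Step 4: the variance.* The deterministic function $\psi^*=WG(G^TWG)^{-1}g$ minimizes $\langle\psi^2,F\rangle+\lambda\|\psi\|^2$ subject to $G^T\psi=g$. Comparing it with the function $\psi_n$ of Lemma 2 gives

$$nB\,EL^2=\frac1n\sum_x\nu(x)\operatorname{Var}(\psi^*\mid x)\le V+\eta+\frac{\lambda\|\psi_n\|^2}{n}\le V+\eta+O(n2^{-Nn}).$$

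The estimation error is bounded, so by (14) the event $\mathcal E^c$ contributes $o(1/k)$ to its mean square. Since $nB/k\to1$ and $\eta$ is arbitrary, (17) proves (13).

### Part b

We may assume $\delta<1$. We may also clip the estimator to the bounded range of $\tau$, since this does not increase its error. Fix $n\ge4/\delta^2$. Where $F(\xi)>0$, define

$$J(v;\xi)=2g^Tv-\sum_y\frac{(Gv)(y)^2}{F(y)}-\langle\ell^2,\nu\rangle .$$

At $\xi=(\theta,\mu_n)$ we have $F>0$ and

$$\sup_vJ(v;\xi)\ge nV_n. \tag{18}$$

If $V_n<\infty$, the vector $v$ in (5) gives the value $nV_n$. If $V_n=\infty$, there is a $v$ with $Gv=0$ and $g^Tv\ne0$, and its multiples make $J$ unbounded.

Fix $v=(\alpha,\beta)$. Take $\xi^\circ=(\theta^\circ,\nu^\circ)$ within $\ell_1$ distance $\delta/8$ of $(\theta,\mu_n)$, with $\theta^\circ$ interior to $\Theta$ and $\nu^\circ$ a strictly positive probability vector. We show that

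$$\liminf_kR_k(\delta)\ge J(v;\xi^\circ)/n. \tag{19}$$

Letting $\xi^\circ\to(\theta,\mu_n)$ and then applying (18) proves part b, because $V_n\ge V$.

*Step 1: a prior.* Put $\beta'=\beta-(\ell+b_0)\nu^\circ$, with the constant $b_0$ chosen so that $\sum_x\beta'(x)=0$. Let $v'=(\alpha,\beta')$ and $(\theta_\varepsilon,\nu_\varepsilon)=\xi^\circ+\varepsilon v'$. Choose $\varepsilon_0$ so small that, for $|\varepsilon|\le\varepsilon_0$, this point retains the stated interiority and positivity and is within $\delta/4$ of $(\theta,\mu_n)$.

Draw $\varepsilon$ from a smooth density $\pi$ on $[-\varepsilon_0,\varepsilon_0]$ that vanishes at the endpoints and has finite Fisher information $I_\pi$. Given $\varepsilon$, draw $B=\lceil k/n\rceil$ independent hypothesis blocks $x^{(b)}$ from $\nu_\varepsilon$, and generate decision blocks $y^{(b)}$ using $\theta_\varepsilon$. Let $h$ consist of the first $k$ hypotheses.

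For word lengths at most $1/\delta$, a fraction at most $\delta/4+o(1)$ of the windows cross a block boundary. The expected frequency of a word within a block is within $\delta/4$ of its $\mu$-probability. By Hoeffding's inequality, $(\theta_\varepsilon,h)\in\mathcal N_k(\delta)$ except with exponentially small probability. In particular, $\mathcal N_k(\delta)$ is nonempty for large $k$. With expectation taken under this prior,

$$R_k(\delta)\ge kE(\hat\tau-\tau)^2-o(1).$$

We may replace $\tau$ by $\tau'=c^T\theta_\varepsilon+(nB)^{-1}\sum_b\ell(x^{(b)})$. This changes the root mean square error by $O(1/k)$, and so does not affect the lower limit.

*Step 2: a van Trees argument.* Let $F_\varepsilon=F(\theta_\varepsilon,\nu_\varepsilon)$, and define

$$\zeta_\varepsilon(x,y)=\partial_\varepsilon\log F_\varepsilon(y)+E_\varepsilon[\ell\mid y]-\ell(x),\qquad Z=\frac{\pi'(\varepsilon)}{\pi(\varepsilon)}+\sum_{b=1}^B\zeta_\varepsilon(x^{(b)},y^{(b)}).$$

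The conditional mean of $Z$ given all the decisions is zero. For the logarithmic derivatives, this follows from $\int\partial_\varepsilon\big[\pi\prod_bF_\varepsilon(y^{(b)})\big]d\varepsilon=0$. The other terms have mean zero given $\varepsilon$ and the decisions. Hence $E[\hat\tau Z]=0$.

Also $E_\varepsilon\zeta_\varepsilon=0$ and $\partial_\varepsilon E_\varepsilon\tau'=g^Tv'/n$. Integration by parts and conditional independence of the blocks give

$$-E[\tau'Z]=\frac{g^Tv'-E[\ell\zeta_\varepsilon]}{n},\qquad EZ^2=I_\pi+B\,E\zeta_\varepsilon^2 .$$

Take expectations in $k(\hat\tau-\tau')^2\ge2(\hat\tau-\tau')Z-Z^2/k$. Let $k\to\infty$ and then $\varepsilon_0\to0$. With expectations now taken at $\xi^\circ$, we obtain

$$n\liminf_kR_k(\delta)\ge2g^Tv'-2E[\ell\zeta_0]-E\zeta_0^2. \tag{20}$$

Put $\psi=Gv/F$ at $\xi^\circ$. The definition of $\beta'$ gives

$$\zeta_0=\psi-\ell-b_0,\qquad g^Tv'=g^Tv-E\ell^2-b_0E\ell .$$

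Since $E\zeta_0=0$, the right side of (20) equals

$$2g^Tv-E\psi^2-E\ell^2+b_0^2=J(v;\xi^\circ)+b_0^2 .$$

This proves (19) and completes the proof of Theorem 2. ∎

### Proof of Corollary 1

Every sequence of pairs $(\theta_k,h^{(k)})$ allowed in part a has a subsequence converging to a pair that satisfies (R1). By (13), $k$ times the mean square error cannot tend to infinity along that subsequence. This proves the uniform bound.

In part b, the ergodic theorem shows that almost every $h$ has limiting frequencies $\mu$, so (13) applies conditionally. The errors tend to zero on $\mathcal E$, and the probabilities in (14) are summable. The Borel–Cantelli lemma and $p(h)\to P_1$ give almost sure convergence. Boundedness gives convergence in mean. Finally, under the additional condition, $kE(\hat\tau-\tau)^2\le R_k(\delta)+o(1)$ for each $\delta>0$, and Theorem 2a applies. ∎

## APPENDIX C: PROOF OF THEOREM 3

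We treat $f_i$. The case of $m_i$ follows by exchanging the symbols 0 and 1. Here $c_0=0$, so admissible functions have all conditional means equal to zero.

*The i.i.d. case.* We first show that $V=V_1$ for every i.i.d. $\mu$, regular or not. Given $v=(\alpha,\beta)$ at block length one, let $v_n$ be the derivative at zero of $(\theta+\varepsilon\alpha,(\mu_1+\varepsilon\beta)^{\otimes n})$. The product rule gives

$$(G_nv_n)(y)=F_n(y)\sum_{t=1}^n\frac{(G_1v)(y^t)}{F_1(y^t)}. \tag{21}$$

If $\psi$ attains $V_1$, then $\sum_t\psi(y^t)$ is admissible and has value $V_1$. It is optimal by (5) and (21). If $V_1=\infty$, there is a $v$ with $G_1v=0$ and $c^T\alpha\ne0$. Then $G_nv_n=0$, so $V_n=\infty$.

*Part a.* For fixed $\theta'$, the risk of an order invariant estimator depends on $h$ only through $p(h)$. Fix $\delta<1$ and put $\delta'=\delta^2/4$. For large $k$, choose $h^*$ with $(\theta,h^*)\in\mathcal N_k(\delta')$, which is possible by Appendix B.

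Let $(\theta',h)$ belong to the $\delta'$-neighborhood of $\theta$ and the i.i.d. law with parameter $P_1$. By changing at most $2\delta'k$ entries of $h^*$, we can give it the same number of ones as $h$. This changes the frequencies of words of length at most $1/\delta$ by at most $3\delta'/\delta$. Paired with $\theta'$, the modified sequence therefore lies in $\mathcal N_k(\delta)$, and it has the same risk as $(\theta',h)$. Theorem 2b, applied to the i.i.d. law, gives $\liminf_kR_k(\delta)\ge V_1$.

*Part b.* Let $\mu$ be non-i.i.d. If $V_1=\infty$, the claim follows from Theorem 1. Otherwise, let $\psi$ attain $V_1$ and suppose that $V=V_1$.

As in Lemma 1, there is an indicator $z$ of the first $s$ decision vectors that is correlated with $x_{s+1}$. Put $n=s+1$. A suitable affine function $w$ of $z$ satisfies

$$E[w(1-x_n)]=0,\qquad E[wx_n]=1 .$$

The function $\Psi=\sum_t\psi(y^t)$ is admissible with value $V$, so it is optimal. By (5),

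$$\Psi F=D\alpha+Q_\theta^{\otimes n}\beta$$

for some $\alpha,\beta$. Take the inner product of both sides with $w\,\psi(y^n)$. Since $\langle\psi,Q_0\rangle=\langle\psi,Q_1\rangle=0$, only the terms that act on the last position remain. We obtain

$$\langle\psi^2,Q_1\rangle=\sum_j\alpha_{N+j}\langle\psi,\partial Q_1/\partial m_j\rangle .$$

Admissibility for $f_i$ requires $P_1\langle\psi,\partial Q_1/\partial m_j\rangle=0$ for every $j$, so the right side vanishes. Since $Q_1>0$, we get $\psi=0$, contradicting (3).

*Part c: the inequality.* Put $\omega_j=(u_j-f_j)/\sigma_j^2=\partial\log Q_0/\partial f_j$. Under $Q_0$, these variables are independent, with mean zero and variance $\sigma_j^{-2}$. Moreover,

$$\frac{Q_1}{Q_0}=\prod_j(1+d_j\omega_j)=1+\sum_jd_j\omega_j+\Omega,$$

where $\Omega$ collects the products of degree at least two. Under $Q_0$, $\Omega$ is orthogonal to $1$ and to every $\omega_j$, and its second moment is $K$. We have $K>0$ because two detectors are informative.

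Set $\phi=\sigma_i^2\omega_i-(d_i/K)\Omega$ and $S=\sigma_i^2+d_i^2/K$. Orthogonality gives

$$\langle\phi,Q_0\rangle=\langle\phi,Q_1\rangle=0,\qquad\langle\phi,\partial Q_0/\partial f_j\rangle=\mathbf 1_{\{j=i\}},\qquad\langle\phi^2,Q_0\rangle=S. \tag{22}$$

By the definition of $\Omega$,

$$\phi Q_0=\sum_j\Big(\sigma_i^2\mathbf 1_{\{j=i\}}+\frac{d_id_j}{K}\Big)\frac{\partial Q_0}{\partial f_j}-\frac{d_i}{K}(Q_1-Q_0). \tag{23}$$

Let $\psi$ be admissible at length $n$, and put $U=\sum_t(1-x_t)\phi(y^t)$. By (22), $EU^2=nP_0S$. To compute $E[\psi U]$, substitute (23) at each position. The term in $Q_1-Q_0$ contributes zero because $E[\psi\mid x]=0$ for every $x$. By (3), the derivative terms contribute $nS$. Cauchy–Schwarz gives $E\psi^2\ge nS/P_0$, which is (10).

*Part c: equality.* Suppose $\mu$ has zero entropy rate. The chain rule for mutual information gives

$$\sum_{t=1}^nI(h_t;u^t\mid u^1,\dots,u^{t-1})=I(h_1,\dots,h_n;u^1,\dots,u^n)\le\operatorname{Ent}(\mu_n)=o(n).$$

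Let $\pi_t=\Pr(h_t=1\mid u^1,\dots,u^{t-1})$. By Pinsker's inequality, the $t$th summand is at least $\frac12\|Q_1-Q_0\|_1^2\,E[\pi_t(1-\pi_t)]$. Hence $\inf_tE\min(\pi_t,1-\pi_t)=0$. By stationarity, for each $\eta>0$ there are $s$ and a fixed binary function $z^t$ of the previous $s$ decision vectors with $\Pr(z^t\ne1-h_t)\le\eta$.

Put $\psi=P_0^{-1}\sum_{t=s+1}^nz^t\phi(y^t)$. By (22), given any $x$, the summands have mean zero and are orthogonal. Again by (22), the gradient in $\theta$ of the mean of $z^t\phi(y^t)$, with the functions held fixed, is $E[z^t\langle\phi,\partial Q_{x_t}/\partial\theta\rangle]$. Replacing $z^t$ by $1-x_t$ changes this gradient and the second moment by $O(\eta)$. Thus

$$\frac{E\psi^2}{n}\le\frac S{P_0}+O(\eta),\qquad\frac{D^T\psi}{n}=c+O(\eta+s/n),$$

where $c$ is the coordinate vector of $f_i$ and the implied constants depend only on $\theta$ and $P_0$.

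Admissible functions add when their targets add, so $\sqrt{V_n}$ is a seminorm in $c$ for large $n$. By Theorem 1, it is bounded on the coordinate vectors. Therefore

$$\sqrt{V_n}\le\sqrt{S/P_0+O(\eta)}+O(\eta+s/n).$$

Letting $n\to\infty$ and then $\eta\to0$ gives $V\le S/P_0$. This completes the proof of Theorem 3. ∎
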